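\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\dpi}{\Delta\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\title{A sharp global criterion for hysteresis under fiscal feedback:\\ reciprocal networks and unequal taxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
When enforcement is paid for by those who comply, a society can have both an honest and a dishonest steady state. Meacci, Mu\~noz and Nu\~no gave a criterion for this that is local at full compliance and concerns a well-mixed population of identical taxpayers with no spontaneous cheating. We prove a global criterion for any number of groups that imitate more successful behaviour over a reciprocal contact network and whose taxes differ by a factor of at most $K$. Deterrence, measured by the ratio of removal to imitation, is assumed not to decrease with the budget. If its elasticity stays below $1/\Gamma(K)$, where $\Gamma$ is an explicit algebraic function with $\Gamma(1)=1$, then in every such society one equilibrium attracts all states with some cheating. This remains true with spontaneous cheating that is no more sensitive to the budget than imitation. If the elasticity exceeds $1/\Gamma(K)$ anywhere, some society with at most three groups is bistable. For police, sanctions and education, with no spontaneous cheating and no more contact intensity than in the well-mixed model, the criterion takes a closed form. With equal taxes, the well-mixed critical sanction is exactly the smallest one over all reciprocal networks, and above it there are networks with arbitrarily many stable states. With unequal taxes, police alone can create hysteresis; at the reference rates it can do so if and only if $K>32/5$.
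\end{abstract}

\section{Introduction}

A tax administration lives on the taxes it manages to collect. A wave of evasion therefore reduces the means available to stop it, and the loss of compliance may outlast its cause. Nu\~no, Herrero and Primicerio~\cite{NHP} built this budget constraint into a population model of cheating. Meacci, Mu\~noz and Nu\~no~\cite{MMN} (hereafter MMN) combined it with the imitation rule of Schlag~\cite{Schlag} and asked when it produces a tipping point. Their main result, Theorem~1 of~\cite{MMN}, concerns the policy at which the cheater-free state changes stability. The bifurcation is subcritical, and gives rise to hysteresis, if
\begin{equation}\label{eq:sigma}
\sigma:=\mu+\lambda\,\dpi'(1)-\bigl(d'(1)-d(1)\bigr)
\end{equation}
is negative, and it is supercritical if $\sigma>0$. Here $\mu$ and $\lambda$ are the drop-out and imitation rates, and the advantage $\dpi$ of cheating and the detection rate $d$ are functions of compliance. When detection is proportional to revenue the last term vanishes, and MMN conclude that police without sanctions or education cannot cause hysteresis in their model.

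The number $\sigma$ describes one state, full compliance, of one society, in which everybody owes the same tax, meets everybody else equally often and never starts cheating spontaneously. MMN point out that their conclusion about police is tied to this structure, and they name spatial structure as a natural extension. The matter has practical weight, because an agency knows how its own effort depends on its budget, and how unequal the taxes are, but it does not know who imitates whom. We ask which policies exclude hysteresis whatever the pattern of contacts may be.

The closest earlier work is on epidemics, since at a fixed budget the spread of cheating among groups is the susceptible--infected--susceptible model of Lajmanovich and Yorke~\cite{LY}. B\"ottcher et al.~\cite{Bottcher} showed that recovery financed by the healthy can make the epidemic transition discontinuous. For a feedback acting at each node, Alexandersen and Bassett~\cite{AB} recently computed the direction of the bifurcation on general networks; their global analysis concerns homogeneous states on regular graphs. Without feedback, Doshi, Hu and Eun~\cite{DHE} proved that an undirected network never has a higher equilibrium prevalence than a regular one with the same threshold. Hysteresis, however, depends on the \emph{slope} of the equilibrium with respect to the rates. This slope is known explicitly at the threshold~\cite{VM}. Our main tool is a sharp bound for it at every equilibrium with cheating; Remark~\ref{rem:star} compares it with a convexity statement of Van Mieghem and Omic~\cite{VMO}.

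We work with reciprocal contacts, with taxes that differ by a factor of at most $K$, and with rates that depend monotonically on the budget. In this setting we prove the following.
\begin{enumerate}
\item The elasticity of equilibrium revenue with respect to the removal rate is at most an explicit number $\Gamma(K)$, whatever the number of groups and the network. The constant is best possible, and $\Gamma(1)=1$ (Section~\ref{sec:response}).
\item Let $\eps$ be the elasticity, with respect to the budget, of the ratio of removal to imitation. Apart from one degenerate case, which we identify, all societies have a single attracting equilibrium if and only if $\Gamma(K)\,\eps\le1$ at every level of revenue (Theorem~\ref{thm:main}). The result is global. It covers nonlinear imitation rules that never copy a worse strategy, and spontaneous cheating that is no more sensitive to the budget than imitation. We also extend the local test (\ref{eq:sigma}) to each given society (Proposition~\ref{prop:local}).
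\item For the instruments of MMN, with no spontaneous cheating and contact intensity at most one, some society is bistable at some budget if and only if $\sigma<(1-1/\Gamma(K))(\mu+d(1))$ at the threshold (Theorem~\ref{thm:MMN}). For $\lambda=10\mu$, police alone can create hysteresis if and only if $K>32/5$ (Corollary~\ref{cor:sanction}).
\item In the setting of the previous item and with equal taxes, $\sigma\ge0$ thus gives one attractor on every network, whereas $\sigma<0$ allows arbitrarily many (Proposition~\ref{prop:many}).
\end{enumerate}

Remark~\ref{rem:directed} shows that reciprocity cannot be dropped.

\section{Model}\label{sec:model}

\subsection{Groups, contacts and taxes}

The population consists of $n\ge1$ large groups with shares $p_i>0$, $\sum_ip_i=1$. A member of group $i$ owes a yearly tax $a_i>0$, so that the group holds a share $m_i=p_ia_i/\sum_jp_ja_j$ of the tax base. Each member of group $i$ meets members of group $j$ at a rate $B_{ij}\ge0$. The matrix $B$ is irreducible (positive if $n=1$). Since a meeting involves two people, contacts are \emph{reciprocal}:
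\begin{equation}\label{eq:recip}
p_iB_{ij}=p_jB_{ji}.
\end{equation}
For groups of equal size, $B$ is the adjacency matrix of an arbitrary connected, undirected, weighted graph. We call $(p,a,B)$ a \emph{society}. Its \emph{spread} is $\max_ia_i/\min_ia_i$, and its \emph{intensity} $b$ is the spectral radius of $B$. The society of MMN has $n=1$ and $b=1$.

Products, powers and inequalities of vectors are understood componentwise. We write $\one=(1,\dots,1)$ and $\av{v}=\sum_ip_iv_i$.

\subsection{The population equations}

Let $y_i$ and $c_i=1-y_i$ be the fractions of cheaters and payers in group $i$. Let $u$ be the common wealth, scaled so that its steady value under full compliance is $1$; the budget against cheating is proportional to $u$. Payoffs are measured in units of one's own tax, and cheating has an advantage $\dpi(u)$. On meeting somebody whose different strategy earns $\Delta$ more, an individual switches with probability $f(\Delta)$, where $f$ is nondecreasing and vanishes for $\Delta\le0$. Put $\beta=f(\dpi)$ and $\gamma=f(-\dpi)$. Payers also start cheating spontaneously at a rate $\tau(u)$, and cheaters are removed, by drop-out or detection, at a rate $\delta(u)=\mu+d(u)$. Counting these events in each group, as MMN do for one group, gives
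\begin{equation}\label{eq:model}
\begin{aligned}
\dot y_i&=\tau(u)\,c_i+\beta(u)\,c_i(By)_i-\gamma(u)\,y_i(Bc)_i-\delta(u)\,y_i,\\
\dot u&=\rho\,(m\cdot c-u),
\end{aligned}
\end{equation}
on the forward invariant set $[0,1]^n\times[0,1]$. The rate $\rho>0$ is arbitrary. Throughout, we assume the following properties of the rates, and we use no others until Section~\ref{sec:closed}.
\begin{enumerate}
\item[(H1)] The functions $\beta,\gamma\ge0$ and $\delta>0$ are Lipschitz on $[0,1]$, with $\beta$ nonincreasing, $\gamma$ and $\delta$ nondecreasing, $\beta\gamma\equiv0$ and $\beta(0)>0$. On the interval $P=\{u\in[0,1]:\beta(u)>0\}$, both $\beta$ and $\delta$ are $C^1$.
\item[(H2)] Either $\tau\equiv0$, or $P=[0,1]$ and $\tau$ is positive, $C^1$ and nonincreasing, with $\tau/\beta$ nondecreasing.
\end{enumerate}
The last requirement says that the budget does not reduce spontaneous entry faster, in relative terms, than it reduces imitation. A constant $\tau$ always meets it.

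A society is \emph{monostable} if one equilibrium of (\ref{eq:model}) attracts every trajectory with $y(0)\ne0$. It is \emph{bistable} if it has at least two asymptotically stable equilibria.

\subsection{The elasticity of deterrence}

For $u\in P$ we measure deterrence by the ratio $q$ of removal to imitation, and the strength of the fiscal feedback by its elasticity:
\begin{equation}\label{eq:eps}
q(u)=\frac{\delta(u)}{\beta(u)},\qquad
\eps(u)=\frac{u\,q'(u)}{q(u)}=\frac{u\,\delta'(u)}{\delta(u)}-\frac{u\,\beta'(u)}{\beta(u)}\ge0 .
\end{equation}
Neither depends on the society. For the proportional rule $f(\Delta)=\lambda\max(\Delta,0)$ and $b=1$, the threshold of the cheater-free state is $\beta(1)=\delta(1)$. There $\delta(1)\eps(1)=d'(1)-\lambda\dpi'(1)$, so that
\begin{equation}\label{eq:sigmaeps}
\sigma=\delta(1)\bigl(1-\eps(1)\bigr).
\end{equation}
The criterion of MMN thus compares $\eps(1)$ with $1$.

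\section{Reduction to a scalar map}\label{sec:reduction}

We first hold $u$ fixed and then close the loop, following the approach of Angeli and Sontag~\cite{AS} to monotone systems with positive feedback. Three standard facts are needed.

The first is the comparison principle~\cite{Smith}. The right-hand side for $y_i$ in (\ref{eq:model}) is nondecreasing in $y_j$, $j\ne i$, and nonincreasing in $u$, so a larger $y(0)$ and a smaller input $u(t)$ produce a larger $y(t)$. The second is that a matrix with nonpositive off-diagonal entries that maps some positive vector to a positive vector is a nonsingular M-matrix: its eigenvalues have positive real parts and its inverse is nonnegative~\cite{BP}. The third is the theorem of Lajmanovich and Yorke~\cite{LY} on the system $\dot y_i=c_i(My)_i-\delta_iy_i$ in $[0,1]^n$, with $M\ge0$ irreducible and $\delta_i>0$. If $M-\diag(\delta_i)$ has an eigenvalue with positive real part, an equilibrium in $(0,1)^n$ attracts all nonzero solutions; otherwise all solutions tend to $0$.

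The levels of wealth at which cheating persists form the possibly empty interval
\[
I=\{u\in[0,1]:\ b\beta(u)>\delta(u)\}\quad\text{if }\tau\equiv0,\qquad I=[0,1]\quad\text{if }\tau>0 .
\]
For $u\in I$ we have $\gamma(u)=0$, and an equilibrium $y\in(0,1)^n$ of the first line of (\ref{eq:model}) is a solution of
\begin{equation}\label{eq:odds}
x=\omega\one+Ay,\qquad\text{where}\quad x=\frac yc,\quad A=\frac Bq,\quad\omega=\frac\tau\delta .
\end{equation}
The derivative of $x-Ay$ with respect to $y$ is $S=\diag(c^{-2})-A$. At a solution,
\begin{equation}\label{eq:Sy}
Sy=\frac y{c^2}-x+\omega\one=x^2+\omega\one>0 .
\end{equation}
Hence $S$ is a nonsingular M-matrix, and the vector $z:=S^{-1}x$ is positive.

\begin{lem}\label{lem:frozen}
For each fixed $u\in[0,1]$, the first line of (\ref{eq:model}) has an equilibrium $Y(u)$ that attracts every $y(0)\ne0$. It lies in $(0,1)^n$ if $u\in I$ and is $0$ otherwise. The function $Y$ is continuous and nonincreasing on $[0,1]$, and $C^1$ on $I$.
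\end{lem}

\begin{pf}
For $\tau\equiv0$ the first two statements follow from~\cite{LY} if $\beta(u)>0$, and from $\dot y\le-\delta y$ if $\beta(u)=0$. For $\tau>0$, the solutions from $0$ and from $\one$ are monotone in time and enclose all others. They converge to equilibria, which lie in $(0,1)^n$, so it suffices to prove uniqueness in (\ref{eq:odds}). Let $y,\tilde y$ be two solutions and suppose that $\kappa=\max_jy_j/\tilde y_j$, attained at $i$, exceeds $1$. Then $x_i>\kappa\tilde x_i=\kappa\omega+\kappa(A\tilde y)_i\ge\omega+(Ay)_i$, which is impossible. So $y\le\tilde y$, and by symmetry $y=\tilde y$.

Monotonicity of $Y$ follows from comparison, and smoothness on $I$ from the implicit function theorem. If $u$ increases to an endpoint of $I$ that does not belong to $I$, then $Y(u)$ decreases to an equilibrium for that endpoint, which can only be $0$. This proves continuity.
\end{pf}

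The revenue sustained by the wealth $u$ is
\begin{equation}\label{eq:Phi}
\Phi(u)=m\cdot\bigl(\one-Y(u)\bigr),
\end{equation}
a continuous nondecreasing map from $[0,1]$ to $(0,1]$. If $\tau\equiv0$ and $u\in P$, it depends on $u$ only through $q$, and we write $\Phi(u)=U(q(u))$. The proof of Lemma~\ref{lem:frozen}, with $q$ as the parameter, shows that $U$ is continuous on $(0,\infty)$, equal to $1$ on $[b,\infty)$ and $C^1$ on $(0,b)$. On the last interval, differentiation of (\ref{eq:odds}) gives $qU'(q)=m\cdot z>0$. For one group, $U(q)=\min(1,q/b)$. Multiplying $B$ by $\nu>0$ changes $U(q)$ into $U(q/\nu)$.

\begin{prop}\label{prop:reduction}
The equilibria of (\ref{eq:model}) are the points $(Y(u),u)$ with $\Phi(u)=u$ and, if $\tau\equiv0$, the cheater-free state $(0,1)$. Moreover:
\begin{enumerate}
\item[(i)] If $\Phi$ has only one fixed point, the society is monostable.
\item[(ii)] A fixed point $u\in I$ gives an asymptotically stable equilibrium if $\Phi'(u)<1$ and an unstable one if $\Phi'(u)>1$. For $\tau\equiv0$, the state $(0,1)$ is asymptotically stable if $b\beta(1)<\delta(1)$.
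\item[(iii)] Let $\tau\equiv0$. For almost every $\nu>0$, the map $\Phi_\nu$ of the society $(p,a,\nu B)$ has no fixed point $u<1$ with slope $1$. If $\Phi(u_1)<u_1<u_2<\Phi(u_2)$ for some $u_1,u_2$, this society is bistable for almost every $\nu$ close to $1$.
\end{enumerate}
\end{prop}

\begin{pf}
The list of equilibria follows from Lemma~\ref{lem:frozen}.

(i) Let $y(0)\ne0$; then $y(t)\ne0$ for all $t$. Let $\underline u$ and $\overline u$ be the lower and upper limits of $u(t)$. Comparison with constant inputs, together with the continuity of $Y$, gives
\[
Y(\overline u)\le\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)\le Y(\underline u).
\]
The equation for $u$ then yields $\Phi(\underline u)\le\underline u$ and $\overline u\le\Phi(\overline u)$. Since $\Phi(0)>0$ and $\Phi(1)\le1$, the function $\Phi(u)-u$ is positive to the left of its only zero $u^*$ and negative to the right. Hence $\underline u=\overline u=u^*$ and $y(t)\to Y(u^*)$.

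(ii) In the variables $(c,u)$ the Jacobian is $-L$, where
\[
L=\begin{pmatrix}H&-\ell\\-\rho\,m^{\mathsf T}&\rho\end{pmatrix},\qquad H=\delta\diag(c)\,S,\qquad \ell=\partial_u\dot c\ge0 .
\]
The matrix $H$ is a nonsingular M-matrix and $\Phi'=m\cdot H^{-1}\ell$, so $\det L=\rho(1-\Phi')\det H$. If $\Phi'>1$, the Jacobian therefore has a positive eigenvalue. If $\Phi'<1$ and $\zeta>0$ is small, $L$ maps the positive vector $(H^{-1}(\ell+\zeta\one),1)$ to a positive vector, and so is a nonsingular M-matrix. For the state $(0,1)$, choose $u_0<1$ with $b\beta(u_0)<\delta(u_0)$. While $u\ge u_0$ we have $\dot y\le\beta(u_0)By-\delta(u_0)y$, so $y$ decays exponentially. As $1-u$ relaxes towards $m\cdot y$, a trajectory that starts near $(0,1)$ stays near it and converges to it.

(iii) The fixed points $u<1$ of $\Phi_\nu$ are the solutions of $V(u)=\nu$, where $V(u)=q(u)/U^{-1}(u)$ is a $C^1$ function on $P\cap U((0,b))$. Differentiating $U(q(u)/V(u))=u$ shows that $\Phi_\nu'(u)=1$ exactly when $V'(u)=0$. By Sard's theorem the critical values of $V$ have measure zero, which proves the first statement.

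Now take a noncritical $\nu$ with $\nu b\beta(1)\ne\delta(1)$, so close to $1$ that the inequalities at $u_1$ and $u_2$ hold for $\Phi_\nu$. The smallest fixed point lies in $(0,u_1)$ and has slope at most $1$, hence less than $1$. The largest lies in $(u_2,1]$. If it is less than $1$, its slope is less than $1$ in the same way. If it equals $1$, then $Y(1)=0$ and so $\nu b\beta(1)<\delta(1)$. By (ii), both equilibria are asymptotically stable.
\end{pf}

\section{How strongly can revenue respond to deterrence?}\label{sec:response}

The slope of $\Phi$ is controlled by two factors, one belonging to the policy and one to the society. By (\ref{eq:odds}), $z$ is the derivative of the equilibrium value of $c$ with respect to $\log\delta$, the other rates being fixed. The elasticity of revenue with respect to removal is therefore
\begin{equation}\label{eq:e}
e=\frac{m\cdot z}{m\cdot c},
\end{equation}
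and we call it the \emph{response} of the society. For $\tau\equiv0$ it equals $qU'(q)/U(q)$.

Now differentiate (\ref{eq:odds}) with respect to $u\in I$. We have $uA'=-\eps A$. Since $\omega=(\tau/\beta)/q$, hypothesis (H2) gives $u\omega'\ge-\eps\omega$. Hence
\[
-uSY'=-u\omega'\one-uA'y\le\eps\,(\omega\one+Ay)=\eps x .
\]
Applying $S^{-1}\ge0$, we obtain
\begin{equation}\label{eq:gain}
\frac{u\,\Phi'(u)}{\Phi(u)}\le\eps(u)\,e(u)\qquad(u\in I),
\end{equation}
with equality if $\tau\equiv0$. It remains to bound $e$, although neither $y$ nor $S^{-1}$ is known explicitly.

\subsection{A cubic inequality}

Let $r_i=z_i/c_i>0$ be the response of group $i$. A single group may respond more than proportionally, but reciprocity forces others to compensate. The proof works with the ratio of two positive solutions, a device of Picone type familiar from sublinear elliptic equations~\cite{BO}.

\begin{lem}\label{lem:cubic}
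In every society and for every $u\in I$,
\begin{equation}\label{eq:cubic}
\sum_ip_ic_i\,r_i^3\le\sum_ip_ic_i\,r_i^2 ,
\end{equation}
and equality implies $r=\one$.
\end{lem}

\begin{pf}
Put $\phi=z/y>0$, so that $r=\phi x$. Subtracting $\phi_i$ times row $i$ of (\ref{eq:Sy}) from row $i$ of $Sz=x$ removes the diagonal terms $c_i^{-2}$ and leaves
\begin{equation}\label{eq:ratio}
x_i-\phi_i(x_i^2+\omega)=\sum_jA_{ij}\,y_j\,(\phi_i-\phi_j).
\end{equation}
Multiply by $p_iy_i\phi_i^2$ and sum over $i$. On the left, $y_i=c_ix_i$ gives $y_i\phi_i^2x_i=c_ir_i^2$ and $y_i\phi_i^3x_i^2=c_ir_i^3$. On the right, $p_iA_{ij}y_iy_j$ is symmetric in $i$ and $j$ by (\ref{eq:recip}). Thus
\[
\sum_ip_ic_i(r_i^2-r_i^3)=\omega\sum_ip_iy_i\phi_i^3+\frac12\sum_{i,j}p_iA_{ij}y_iy_j(\phi_i-\phi_j)^2(\phi_i+\phi_j)\ \ge0 .
\]
If this vanishes, then $\omega=0$ and, since $B$ is irreducible, $\phi$ is constant. Equation (\ref{eq:ratio}) then gives $\phi_ix_i=1$ for all $i$.
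\end{pf}

\subsection{The sharp constant}

For $K\ge1$, define $\Gamma=\Gamma(K)\ge1$ by
\begin{equation}\label{eq:Gamma}
\frac{27\Gamma^2-18\Gamma-1}{4\sqrt\Gamma}=\sqrt K+\frac1{\sqrt K}.
\end{equation}
The left-hand side increases strictly from $2$ to $\infty$ on $[1,\infty)$. So $\Gamma(K)$ is well defined and strictly increasing, with $\Gamma(1)=1$ and $\Gamma(K)\sim(4/27)^{2/3}K^{1/3}$ for large $K$. Geometrically, two tangents from the point $(\Gamma,0)$ to the curve $\psi(r)=r^3-r^2$ have slopes in the ratio $K$.

\begin{lem}\label{lem:tangents}
Let $r_-\le r_+$ be the roots of $2r^2-(1+3\Gamma)r+2\Gamma$, and let $\alpha_\pm=3r_\pm^2-2r_\pm$. Then $\alpha_->0$, $\alpha_+=K\alpha_-$, and
\begin{equation}\label{eq:tangents}
\alpha\,(r-\Gamma)\le\psi(r)\qquad\text{for all } r\ge0,\ \alpha\in[\alpha_-,\alpha_+],
\end{equation}
with equality at $(r_-,\alpha_-)$ and $(r_+,\alpha_+)$. If $K>1$, then $r_-<1<r_+$.
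\end{lem}

\begin{pf}
The quadratic equals $2/9$ at $r=2/3$ and $1-\Gamma$ at $r=1$. Hence $2/3<r_-\le1\le r_+$, with strict inequalities if $K>1$, and $0<\alpha_-\le\alpha_+$. From $r_-r_+=\Gamma$ and $r_-+r_+=(1+3\Gamma)/2$ we find
\[
\alpha_-\alpha_+=\Gamma,\qquad\alpha_-+\alpha_+=\tfrac14\,(27\Gamma^2-18\Gamma-1),
\]
so (\ref{eq:Gamma}) gives $\alpha_+/\alpha_-=K$. The quadratic equation is equivalent to $\psi(r_\pm)=\alpha_\pm(r_\pm-\Gamma)$. Since $\alpha_\pm=\psi'(r_\pm)$, expanding $\psi$ at $r_\pm$ gives
\[
\psi(r)-\alpha_\pm(r-\Gamma)=(r-r_\pm)^2(r+2r_\pm-1)\ge0\qquad(r\ge0).
\]
The inequality for intermediate $\alpha$ is a convex combination of these two.
\end{pf}

\begin{prop}\label{prop:bound}
In a society of spread at most $K$, $e(u)\le\Gamma(K)$ for every $u\in I$. The inequality is strict if $K>1$.
\end{prop}

\begin{pf}
Choose the unit of tax so that every $a_i$ lies in $[\alpha_-,\alpha_+]$. By (\ref{eq:tangents}) and (\ref{eq:cubic}),
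\[
(e-\Gamma)\sum_ip_ia_ic_i=\sum_ip_ic_i\,a_i(r_i-\Gamma)\le\sum_ip_ic_i\,\psi(r_i)\le0 .
\]
If $e=\Gamma$, equality holds in (\ref{eq:cubic}). Then $r=\one$, so $e=1$ and $K=1$.
\end{pf}

The next result shows that $\Gamma(K)$ cannot be lowered. For equal taxes, formula (\ref{eq:chi}) is the known slope of the epidemic transition~\cite{VM}.

\begin{prop}\label{prop:sharp}
Let $\tau\equiv0$ and let $v>0$ satisfy $Bv=bv$. As $q\uparrow b$, the response tends to
\begin{equation}\label{eq:chi}
\chi=(m\cdot v)\,\frac{\av{v^2}}{\av{v^3}} .
\end{equation}
For every $K\ge1$ and $b>0$ there is a society with spread $K$, intensity $b$ and at most two groups for which $\chi=\Gamma(K)$.
\end{prop}

\begin{pf}
Normalize $\|v\|=1$. As $q\uparrow b$ we have $y\to0$ and $By=qx$. By the Perron--Frobenius theorem, $y/\|y\|$ and $x/\|y\|$ both tend to $v$. By (\ref{eq:recip}), $S$ is self-adjoint for the weights $p$, so
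\[
\av{zx^2}=\av{z\,Sy}=\av{y\,Sz}=\av{yx}.
\]
Dividing by $\|y\|^2$ shows that the positive vector $z$ stays bounded, and that each of its limit points $z^0$ satisfies $\av{z^0v^2}=\av{v^2}$. Passing to the limit in $Sz=x$ gives $Bz^0=bz^0$. Hence $z^0=v\av{v^2}/\av{v^3}$, which proves (\ref{eq:chi}).

For $K=1$, one group has $\chi=1$. For $K>1$, take $v=(r_-,r_+)$ and $a=(\alpha_-,\alpha_+)$. As $\psi(r_-)<0<\psi(r_+)$, there are shares $p$ with $\av{\psi(v)}=0$, that is, $\av{v^3}=\av{v^2}$. The matrix $B_{ij}=b\,v_ip_jv_j/\av{v^2}$ satisfies (\ref{eq:recip}) and $Bv=bv$. The cases of equality in (\ref{eq:tangents}) give $\av{a(v-\Gamma\one)}=\av{\psi(v)}=0$, so $\chi=m\cdot v=\Gamma$.
\end{pf}

We call this society \emph{extremal}. For $K=32/5$ all its data are rational: $\Gamma=10/9$, $v=(5/6,\,4/3)$, $a=(5/12,\,8/3)$ and $p=(128/153,\,25/153)$. About one person in six owes the high tax, and has $60\%$ more contacts than the others.

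\begin{rem}\label{rem:star}
For $\tau\equiv0$, Proposition~\ref{prop:bound} says that $U(q)/q^{\Gamma}$ is nonincreasing. In particular $U(q)\ge(q/b)^\Gamma$ for $q<b$, which for $K=1$ is the prevalence bound of~\cite[Proposition~1]{DHE}. The monotonicity for $K=1$ would also follow if every $y_i$ were convex in $q$, as stated in~\cite[Theorem~7]{VMO}. That statement does not hold in general. On a star with $N\ge2$ leaves and unit weights, (\ref{eq:odds}) gives $y=(N-q^2)/(N+q)$ at the centre. This function is strictly concave, and the centre has $r>1$. The bound holds only after summing over the groups.
\end{rem}

\section{When is every society free of hysteresis?}\label{sec:criterion}

We say that condition $(C_K)$ holds on an interval $J\subset P$ if
\begin{equation}\label{eq:CK}
\Gamma(K)\,\eps(u)\le1\qquad\text{for all }u\in J
\end{equation}
and, in the case $K=1$, there is no open subinterval of $J$ on which $\eps\equiv1$.

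\begin{thm}\label{thm:main}
Let $\beta,\gamma,\delta$ satisfy {\rm(H1)} and let $K\ge1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition $(C_K)$ holds on $P$.
\item[(b)] Every society of spread at most $K$ is monostable, for every $\tau$ that satisfies {\rm(H2)}.
\item[(c)] Every society of spread at most $K$ with at most three groups is monostable for $\tau\equiv0$.
\end{enumerate}
For $\tau\equiv0$ we have in addition:
\begin{enumerate}
\item[(i)] A society of spread at most $K$ and intensity $b$ is monostable as soon as $(C_K)$ holds on $\{u:b\beta(u)>\delta(u)\}$.
\item[(ii)] If $\Gamma(K)\,\eps(u)>1$ for some $u\in P$, there is a bistable society of spread at most $K$ with at most three groups.
\end{enumerate}
\end{thm}

\begin{pf}
\emph{Sufficiency.} Suppose that $(C_K)$ holds on $I$. By (\ref{eq:gain}) and Proposition~\ref{prop:bound},
\[
u\,\frac{\mathrm d}{\mathrm du}\log\frac{\Phi(u)}u\le\eps(u)e(u)-1\le0\qquad(u\in I,\ u>0).
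\]
The last inequality is strict everywhere if $K>1$, and on a dense set if $K=1$. So $\Phi(u)/u$ decreases strictly on $I\setminus\{0\}$. To the right of $I$ it equals $1/u$, and by continuity it decreases strictly on all of $(0,1]$. Hence $\Phi$ has exactly one fixed point, and Proposition~\ref{prop:reduction}(i) applies. This proves (i) and the implication from (a) to (b). Clearly (b) implies (c).

\emph{Proof of} (ii). The extremal society has its largest response near full compliance. We move this response to the required level of revenue by adding a group in which almost everybody cheats.

By continuity there is $u_0\in(0,1)\cap P$ with $\Gamma\eps(u_0)>1$. Put $q_0=q(u_0)$. Take the extremal society, with revenue function $U_*$ and response $e_*$ at $q_0$. By Proposition~\ref{prop:sharp} and the scaling of $U$ with $B$, we can choose its intensity above $q_0$ and so close to it that
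\[
U_*(q_0)>u_0,\qquad\eps(u_0)\,e_*>1 .
\]
Add a group that owes the lowest tax of that society, holds a share $\kappa$ of the total tax base, and meets only itself, at a rate $M>q_0/u_0$. For $q$ near $q_0$, equation (\ref{eq:odds}) for this disconnected population has a positive solution, with revenue
\[
U_0(q)=(1-\kappa)\,U_*(q)+\kappa\,q/M .
\]
Since $q_0/M<u_0<U_*(q_0)$, there is $\kappa\in(0,1)$ with $U_0(q_0)=u_0$. Then $u_0$ is a fixed point of $\Phi_0=U_0\circ q$, and
\[
\Phi_0'(u_0)=\eps(u_0)\,\frac{q_0U_0'(q_0)}{u_0}
\ge\eps(u_0)\,e_*\,\frac{(1-\kappa)U_*(q_0)}{u_0}
\ge\eps(u_0)\,e_*\Bigl(1-\frac{q_0}{Mu_0}\Bigr).
\]
Fix $M$ so large that this exceeds $1$. There are then $u_1<u_0<u_2$, close to $u_0$, with $\Phi_0(u_1)<u_1$ and $\Phi_0(u_2)>u_2$.

Finally, add $\zeta p_j$ to each $B_{ij}$, with $\zeta>0$. The new matrix is irreducible and reciprocal. For $\zeta=0$ the matrix $S$ is invertible by (\ref{eq:Sy}), so the positive solutions of (\ref{eq:odds}) at $u_1$ and $u_2$ depend continuously on small $\zeta$. For $\zeta>0$ they are $Y(u_1)$ and $Y(u_2)$, by Lemma~\ref{lem:frozen}. The two strict inequalities persist, and Proposition~\ref{prop:reduction}(iii) provides a bistable society.

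\emph{Necessity.} Suppose that (a) fails. Either (ii) applies, or $K=1$ and $\eps\equiv1$ on an open interval. In the second case $q(u)=bu$ on that interval for some constant $b$. A single group of intensity $b$ has $\Phi(u)=u$ there, and so has a continuum of equilibria. In both cases (c) fails.
\end{pf}

Under (a), the function $u\beta(u)/\delta(u)$ is nondecreasing on $P$, so $\beta$ cannot reach zero. The requirement $P=[0,1]$ in (H2) is then automatic.

For a given society, Proposition~\ref{prop:sharp} also determines the direction of the bifurcation at full compliance. This is the quantity usually obtained from a centre manifold~\cite{CCS,AB}.

\begin{prop}\label{prop:local}
Let $\tau\equiv0$ and let the rates depend on a policy parameter $\xi$. Suppose that $q$ is $C^1$ in $(u,\xi)$ near $(1,\xi_T)$, with $q=b$ and $\partial_\xi q>0$ at that point, and evaluate $\eps(1)$ at $\xi_T$. If $\chi\,\eps(1)>1$, the bifurcation is subcritical: an unstable equilibrium with cheating leaves the cheater-free state for $\xi>\xi_T$, where that state is stable. If $\chi\,\eps(1)<1$, it is supercritical: an asymptotically stable equilibrium with cheating leaves it for $\xi<\xi_T$.
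\end{prop}

\begin{pf}
By Proposition~\ref{prop:sharp}, $U$ is $C^1$ on $(0,b]$, with left derivative $\chi/b$ at $b$. Let $\widetilde U$ continue it linearly beyond $b$, and put $G(u,\xi)=\widetilde U(q(u,\xi))-u$. Near $(1,\xi_T)$, the zeros of $G$ with $u<1$ are exactly the fixed points $u<1$ of $\Phi$, and $\partial_uG=\Phi'-1$ at them. Now $G(1,\xi)$ has the sign of $\xi-\xi_T$, and $\partial_uG(1,\xi_T)=\chi\eps(1)-1$. There is thus one such zero near $1$ when the two signs agree, and none otherwise. Proposition~\ref{prop:reduction}(ii) gives the stability.
\end{pf}

For one group $\chi=1$, and by (\ref{eq:sigmaeps}) we recover the test of MMN. For a nonlinear rule $f$, the same computation replaces $\lambda$ in (\ref{eq:sigma}) by $f'(\dpi(1))$. MMN expected the slope of $f$ at zero to play this role, but at the threshold $f(\dpi(1))=\delta(1)>0$, so the relevant payoff difference is positive.

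\begin{rem}\label{rem:notglobal}
For general rates, $\sigma>0$ does not make a stable cheater-free state the only attractor, even in one group. Take $\dpi\equiv1$, $\lambda>2\mu$ and $d(u)=D\,h(u)$, where $h$ is smooth and nondecreasing, vanishes on $[0,1/2]$ and equals $1$ near $u=1$. At the threshold $D=\lambda-\mu$ we have $\sigma=\lambda>0$, and yet $u=\mu/\lambda$ gives a stable equilibrium for every $D$. The uniqueness clause of~\cite[Theorem~1]{MMN} therefore needs a global hypothesis, such as the concavity that MMN prove for their particular rates, or condition $(C_1)$.
\end{rem}

\begin{rem}\label{rem:directed}
System (\ref{eq:model}) involves $p$ and $a$ only through $m$. The extremal society thus has the same dynamics as a population with shares $m$, equal taxes and the same matrix $B$, which for $K>1$ is no longer reciprocal. Since $\Gamma(K)\to\infty$, no bound on the response holds without (\ref{eq:recip}), even for two groups with equal taxes.
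\end{rem}

\section{Police, sanctions and education: the criterion in closed form}\label{sec:closed}

MMN use the proportional rule $f(\Delta)=\lambda\max(\Delta,0)$ and the rates
\begin{equation}\label{eq:rates}
\dpi(u)=\frac1{1+Eu}-FDu,\qquad\delta(u)=\mu+Du,\qquad\tau(u)=\frac{\tau_0}{1+Eu}.
\end{equation}
Here $F\ge0$ is the sanction, and $D,E\ge0$ are the strengths of police and education. For a fixed split between the two, $(D,E)=\xi\,(D_0,E_0)$, where the budget $\xi\in[0,1)$ is the fraction of public spending used against cheating. We assume that $\lambda>\mu>0$ and that the threshold $\beta(1)=\delta(1)$ is reached at some $\xi_T\in(0,1)$, with strengths $D_T$ and $E_T$. At this threshold
\[
\sigma=\mu-\lambda\Bigl(FD_T+\frac{E_T}{(1+E_T)^2}\Bigr).
\]
Only the product $\lambda B$ enters (\ref{eq:model}), so any network can be given intensity one by rescaling $\lambda$. It then has the same threshold as the well-mixed population. For the rates (\ref{eq:rates}), one inequality at the threshold decides the global question.

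\begin{thm}\label{thm:MMN}
Consider the rates (\ref{eq:rates}) and societies of spread at most $K$. If
\begin{equation}\label{eq:closed}
\sigma\ge\Bigl(1-\frac1{\Gamma(K)}\Bigr)(\mu+D_T),
\end{equation}
then every society of intensity at most one is monostable for $\tau_0=0$ and every budget. Under the same condition and for budgets $\xi\le\xi_T$, every society is monostable for all intensities and all $\tau_0\ge0$. If (\ref{eq:closed}) fails, some society of intensity at most one, with at most two groups, is bistable for $\tau_0=0$ and some budget.
\end{thm}

\begin{pf}
Hypothesis (H1) holds, and the rates depend on $\xi$ and $u$ only through $\xi u$. Where $\dpi>0$,
\[
\eps(u)=\frac{Du}{\mu+Du}+\frac{Eu/(1+Eu)+FDu(1+Eu)}{1-FDu(1+Eu)},
\]
which is a strictly increasing function of $\xi u$. Let $\eps_T$ be its value at $\xi u=\xi_T$. By (\ref{eq:sigmaeps}), inequality (\ref{eq:closed}) is equivalent to $\Gamma\eps_T\le1$.

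Assume this. If $\tau_0=0$ and $b\le1$, then $b\beta(u)>\delta(u)$ implies $\xi u<\xi_T$, hence $\Gamma\eps(u)<1$, and Theorem~\ref{thm:main}(i) applies. If $\xi\le\xi_T$, then $P=[0,1]$ and $\Gamma\eps(u)<1$ for all $u<1$, so $(C_K)$ holds on $P$. Moreover $\tau/\beta=\tau_0/[\lambda(1-FDu(1+Eu))]$ is nondecreasing, so (H2) holds and Theorem~\ref{thm:main}(b) applies.

If $\Gamma\eps_T>1$, take the extremal society with $b=1$. By Proposition~\ref{prop:local} and its proof, for $\xi$ slightly above $\xi_T$ the map $\Phi$ has a fixed point in $(0,1)$ with slope greater than $1$. Proposition~\ref{prop:reduction}(iii), with $\nu<1$, completes the proof.
\end{pf}

\begin{cor}[police and sanctions]\label{cor:sanction}
Let $E=0$ and $\tau_0=0$. Some society of spread at most $K$ and intensity at most one is bistable at some budget if and only if $\Gamma(K)(\lambda-\mu)>\mu$ and
\begin{equation}\label{eq:Fc}
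F>F_c(K):=\frac{\lambda-\Gamma(K)(\lambda-\mu)}{\lambda\,\bigl[\Gamma(K)(\lambda-\mu)-\mu\bigr]} .
\end{equation}
For police alone ($F=0$) this condition reads $\Gamma(K)>\lambda/(\lambda-\mu)$, and when $\lambda=10\mu$ it reads $K>32/5$.
\end{cor}

\begin{pf}
Here $D_T=(\lambda-\mu)/(1+\lambda F)$ and $\eps_T=(\lambda-\mu)/(\mu+D_T)$. Solving $\Gamma\eps_T>1$ for $F$ gives (\ref{eq:Fc}). For $F=0$ we have $\eps_T=1-\mu/\lambda$. Finally, $\Gamma=10/9$ and $K=32/5$ satisfy (\ref{eq:Gamma}), both sides being $37/\sqrt{160}$.
\end{pf}

For $K=1$, (\ref{eq:Fc}) gives $\mu/[\lambda(\lambda-2\mu)]$, the critical sanction that MMN found for the well-mixed population. With equal taxes, no reciprocal network of the same intensity tips at a lower sanction. Table~\ref{tab:K} shows how this margin shrinks as the taxes become unequal.

\begin{table}[t]
\centering
\caption{The constant (\ref{eq:Gamma}), the critical sanction (\ref{eq:Fc}) for the reference rates $\lambda=0.1$ and $\mu=0.01$ of MMN, and the value $\Gamma/(\Gamma-1)$ of $\lambda/\mu$ above which police alone can create hysteresis ($E=0$, $\tau_0=0$, $b\le1$).}
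\label{tab:K}
\begin{tabular}{lcccccc}
\toprule
spread $K$ & 1 & 2 & 4 & 6.4 & 10 & 100\\
\midrule
$\Gamma(K)$ & 1 & 1.015 & 1.061 & 1.111 & 1.174 & 1.802\\
$F_c(K)$ & 1.25 & 1.06 & 0.53 & 0 & $<0$ & $<0$\\
critical $\lambda/\mu$ & $\infty$ & 67.3 & 17.4 & 10 & 6.75 & 2.25\\
\bottomrule
\end{tabular}
\end{table}

Once the criterion fails, the network matters even with equal taxes. One group has at most two attractors for $\tau_0=0$~\cite[Lemma~1]{MMN}, but there is no such bound over all networks.

\begin{prop}\label{prop:many}
Consider the rates (\ref{eq:rates}) with $\tau_0=0$ and $\sigma<0$. There is a budget at which, for every $N$, some society with equal taxes and intensity at most one has at least $N$ asymptotically stable equilibria.
\end{prop}

\begin{pf}
Since $\eps_T>1$, we can fix $\xi<\xi_T$ and $u_0<1$ such that $\eps>1$ on $[u_0,1]$. Then $q(1)<1$. On $[0,1]$, the function
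\[
q(u)=\frac{(\mu+Du)(1+Eu)}{\lambda\,[1-FDu(1+Eu)]}
\]
is a power series with nonnegative coefficients. It is not affine, since that would give $\eps<1$. So it is increasing and strictly convex.

Choose $u_0<u_1<\dots<u_N=1$ and put $b_j=q(u_j)$. Let $U_0$ be the piecewise linear function through $(0,0)$ and the points $(b_j,u_j)$, equal to $1$ beyond $b_N$. Its slope drops at each $b_j$. For $0<j<N$ this follows from the strict concavity of $q^{-1}$, for $j=0$ from that concavity and $u_0/b_0>1/q'(u_0)$, and for $j=N$ it is clear. Therefore
\[
U_0(q)=\sum_{j=0}^Np_j\min(1,q/b_j),\qquad p_j>0,\quad\sum_jp_j=1,
\]
where $p_j$ is $b_j$ times the drop in slope. This is the revenue of $N+1$ isolated groups with equal taxes, shares $p_j$ and contact rates $b_j<1$.

We have $U_0(q(u))=u$ at the points $u_j$, and $U_0(q(u))<u$ between them. Multiply all contact rates by a factor slightly below $1$. The revenue then exceeds $u$ at $u_0,\dots,u_{N-1}$, and it is still less than $u$ at the midpoints of the intervals $[u_j,u_{j+1}]$.

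Next add $\zeta p_j$ to each $B_{ij}$. Comparison of the solutions that start from $\one$ shows that $Y(u)$ decreases as $\zeta\downarrow0$ and stays above the largest equilibrium of the isolated groups. Its limit is an equilibrium of those groups, hence the largest one. For small $\zeta$, the $2N$ strict inequalities and the bound $b<1$ therefore persist. By Proposition~\ref{prop:reduction}(iii), a further small rescaling ensures that no fixed point $u<1$ has slope $1$. For each $j<N$, the first fixed point after $u_j$ lies before the next midpoint and has slope less than $1$. These $N$ fixed points give asymptotically stable equilibria.
\end{pf}

\section{Discussion}\label{sec:discussion}

By (\ref{eq:gain}), a tipping point requires the product of two elasticities to reach one: that of deterrence with respect to revenue, and that of revenue with respect to deterrence. In a well-mixed population without spontaneous cheating the second is exactly one, which is why it does not appear in the criterion of MMN. Reciprocal contacts cannot raise it as long as the taxes are equal. It can exceed one when the groups that react most also pay most, and $\Gamma(K)$ is the exact limit of this effect.

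\paragraph{Implications for policy.} Condition (\ref{eq:CK}) can be checked without knowing the network. With equal taxes, it is enough that deterrence fall less than proportionally when revenue falls. Police alone always meets this requirement, since then $\eps=Du/(\mu+Du)<1$; the conclusion of MMN about police thus extends to all reciprocal networks, budgets and rates $\tau_0$. With unequal taxes a safety factor $\Gamma(K)$ is needed. It grows only like $K^{1/3}$, and is less than $2$ even when the taxes differ a hundredfold.

\paragraph{Limitations.} The criterion is necessary and sufficient for the class of all societies of spread at most $K$. For one given society it is only sufficient, and the exact answer depends on the map (\ref{eq:Phi}). Theorem~\ref{thm:MMN} covers spontaneous cheating only for budgets up to the threshold; for larger budgets Theorem~\ref{thm:main} applies as long as $(C_K)$ holds on $P$. We have not treated rules that sometimes copy a worse strategy, rates that differ between groups, or fluctuations in small groups.

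\section{Conclusions}\label{sec:conclusions}

Under (H1) and (H2), the local test of MMN has a sharp global counterpart on all reciprocal networks: the elasticity of deterrence must be compared with $1/\Gamma(K)$ at every level of revenue. The proof rests on a cubic inequality for the responses of the groups, and two groups suffice to show that the constant is optimal. For police, sanctions and education without spontaneous cheating, the comparison reduces to one inequality at the threshold. With equal taxes the well-mixed critical sanction is safe on every reciprocal network of the same intensity, whereas sufficiently unequal taxes allow police alone to create a tipping point.

\end{document}
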